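# A Short Convergence Proof for Density-Ratio Based Off-Policy Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Huang and Jiang for O-SRM, an off-policy policy-gradient method with a saddle-point oracle. Under their assumptions (smoothness, exploratory data, a strongly-concave-strongly-convex inner problem on a bounded domain, and bounded variance), the method reaches a biased stationary point with $O(\varepsilon^{-4})$ stochastic gradients. The optimization analysis consists of three scalar recursions and the usual ascent inequality. The printed theorem needs three corrections to its constants. We prove the corrected statement and give a counterexample to the printed one for each correction.

## 1 Introduction

Off-policy policy gradient improves a policy using a fixed dataset $D$. One way to correct the distribution shift is to learn a density ratio $w_\zeta$ and a value function $Q_\xi$ together with the policy $\pi_\theta$. Huang and Jiang [1] do this through the problem $\max_\theta\max_{\zeta\in Z}\min_{\xi\in\Xi}\mathcal L^D(\theta,\zeta,\xi)$, where

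$$
\begin{aligned}
\mathcal L^D:={}&(1-\gamma)\mathbb E_{\nu_D}[Q_\xi(s_0,\pi_\theta)]+\mathbb E_{d^D}\big[w_\zeta(s,a)\big(r+\gamma Q_\xi(s',\pi_\theta)-Q_\xi(s,a)\big)\big]\\
&+\tfrac{\lambda_Q}{2}\mathbb E_{d^D}[Q_\xi^2]-\tfrac{\lambda_w}{2}\mathbb E_{d^D}[w_\zeta^2].
\end{aligned}\tag{1}
$$

Here $\nu_D$ and $d^D$ are the empirical initial and data distributions, $\lambda_w,\lambda_Q>0$, and $Q(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}Q(s,a)$. Their main result [1, Theorem 4.3] states that, after $O(\varepsilon^{-4})$ gradient evaluations, the output of O-SRM is a *biased stationary point* of the expected return $J$:

$$
\mathbb E\|\nabla J(\theta_{out})\|\le\varepsilon+\sqrt3\,(\varepsilon_{reg}+\varepsilon_{func}+\varepsilon_{data}).\tag{2}
$$

The three terms account for regularization, mis-specification and finite data.

We prove (2) for the same algorithm and oracle, with general nonlinear function classes. No result of [1] is assumed. Three observations shorten the argument.

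1. **The momentum error can be bounded on its own.** With momentum parameter $\alpha=0.9$, the triangle inequality bounds it however the iterates move. This removes the coupled estimates and nested geometric sums of [1, Lemmas D.1, D.3 and D.4].
2. **The oracle is an extragradient method with small errors.** The squared distance to the saddle point satisfies a one-step recursion. No augmented Lyapunov function or cocoercivity is needed.
3. **One perturbation inequality gives both $\varepsilon_{reg}$ and $\varepsilon_{func}$.** Its inputs come from a quadratic problem in $L^2(d^\mu)$.

**Corrections to the statement.** With the constants printed in [1], inequality (2) is false (Appendix E). We make the following changes.

- **(i)** Objective (1) estimates $(1-\gamma)J$ rather than $J$. We therefore evaluate the hyper-parameters at accuracy $(1-\gamma)\varepsilon$, and give $\varepsilon_{data}$ the prefactor $1/(1-\gamma)$ that the other two terms already have.
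- **(ii)** The formula for $\varepsilon_{func}$ is unchanged. The bounds on its two inputs in [1, Proposition 2.6] fail, and Proposition 2.3 replaces them.
- **(iii)** In $\varepsilon_{data}$, two factors $\sqrt2$ become $\sqrt{\mu_\zeta}$ and $\sqrt{\mu_\xi}$, where $\mu_\zeta,\mu_\xi$ are the strong concavity and convexity constants. This loses nothing when they are at most 2.

All three changes originate in the bias estimate. Wherever the printed bias estimate holds, our argument also gives the printed conclusion (Remark 3.5).

**Paper Outline.** Section 2 gives the setting and the bias theorem. Section 3 gives the algorithms, states one result for each loop, and deduces the main theorem. Appendices A–D contain the remaining proofs. Appendix E contains the counterexamples and is not needed for the proof.

### 1.1 Related works

The closest works are [1] and its later version [2]. The latter treats linear function classes and obtains an $O(\varepsilon^{-4})$ rate for a related method, O-SPIM. Both analyses relate the successive changes of $(\zeta,\xi)$ to those of $\theta$. From [1] we take the algorithms, the three-way decomposition of the bias, the linear equations for the regularized solution, and the outlines of the finite-sample and smoothness estimates.

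The optimization tools are standard. Gradient methods with a biased oracle are analyzed in [3], and in [4] for off-policy policy gradient. Using a warm start to keep the number of inner steps constant is familiar from bilevel optimization [5, 6]. The basic extragradient inequality appears in [7], among other places. The momentum estimator originates in [8], and the oracle of [1] is modeled on [9].

## 2 Preliminary

### 2.1 Markov Decision Process

Consider a finite MDP with rewards in $[0,1]$, discount $\gamma\in[0,1)$ and initial distribution $\nu_0$. Let $Q^\pi$ be the action-value function, and put $J(\theta)=\mathbb E_{\nu_0}Q^{\pi_\theta}(s_0,\pi_\theta)$, where $\theta$ ranges over a Euclidean space.

Let $d^\pi$ be the normalized discounted state-action occupancy of $\pi$. The behavior policy has occupancy $d^\mu>0$, and $w^\pi=d^\pi/d^\mu$. We write $d^\pi_{d^\mu}$ for the occupancy of $\pi$ when $(s_0,a_0)\sim d^\mu$, and $\|\cdot\|_\Lambda$ for the norm of $L^2(d^\mu)$. With $\psi=\nabla_\theta\log\pi_\theta$, the policy-gradient theorem [10] reads

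$$
(1-\gamma)\nabla J(\theta)=\mathbb E_{d^\mu}[w^{\pi_\theta}Q^{\pi_\theta}\psi].\tag{3}
$$

The population objective $\mathcal L$ is (1) with the true distributions in place of the empirical ones.

### 2.2 Assumptions and Definitions

We keep the assumption labels of [1], whose Assumption D is not needed. Write $\omega=(\zeta,\xi)\in\Omega=Z\times\Xi$, let $\mathcal W,\mathcal Q$ be the two function classes, and set

$$
h(\theta,\omega)=\nabla_\theta\mathcal L^D,\qquad F_\theta(\omega)=(-\nabla_\zeta\mathcal L^D,\ \nabla_\xi\mathcal L^D).
$$

**Assumption A (Smoothness).** Everywhere, $\|\psi\|\le G$, $\|\nabla_\theta^2\log\pi_\theta\|_{op}\le H$, $|w_\zeta|\le C_{\mathcal W}$ and $|Q_\xi|\le C_{\mathcal Q}$. The maps $\zeta\mapsto w_\zeta$ and $\xi\mapsto Q_\xi$ are Lipschitz. The function $\mathcal L^D$ is differentiable, and

$$
\sum_{i\in\{\theta,\zeta,\xi\}}\|\nabla_i\mathcal L^D(\theta,\omega)-\nabla_i\mathcal L^D(\theta',\omega')\|\le L\big(\|\theta-\theta'\|+\|\zeta-\zeta'\|+\|\xi-\xi'\|\big).
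$$

**Assumption B (Exploratory Data).** For every $\pi=\pi_\theta$, we have $d^\pi\le Cd^\mu$ and $d^\pi_{d^\mu}\le Cd^\mu$. In particular $C\ge1$.

**Assumption C (Strong Concavity and Convexity).** On $\Omega$, the function $\mathcal L^D$ is $\mu_\zeta$-strongly concave in $\zeta$ and $\mu_\xi$-strongly convex in $\xi$.

**Assumption F (Diameter).** The sets $Z$ and $\Xi$ are closed and convex, with diameters at most $d$.

Thus $\mathcal L^D(\theta,\cdot)$ has a unique saddle point $\omega^*(\theta)\in\Omega$. Put

$$
\kappa_\zeta=\frac L{\mu_\zeta},\quad \kappa_\xi=\frac L{\mu_\xi},\quad \kappa=\max\{\kappa_\zeta,\kappa_\xi\},\quad p=\sqrt{\frac{\gamma C}{1-\gamma}},\quad L_J=\frac{H}{(1-\gamma)^2}+\frac{(1+\gamma)G^2}{(1-\gamma)^3}.
$$

For each $\theta$, fix a solution $(w^\circ,Q^\circ)$ of $\max_{\mathcal W}\min_{\mathcal Q}\mathcal L$, with parameters $(\zeta^\circ,\xi^\circ)$. Let $(w_{\mathcal L},Q_{\mathcal L})$ be the saddle point of $\mathcal L$ over all functions, and let $Q_w$ minimize $\mathcal L(\theta,w,\cdot)$ over all functions.

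**Definition 2.1 (Generalization Error).** Let $\varepsilon'$ be such that, for all $\theta$, we have $|\mathcal L-\mathcal L^D|\le\varepsilon'$ on $\Omega$ and $\|\nabla_\theta\mathcal L-\nabla_\theta\mathcal L^D\|^2\le\varepsilon'$ at $(\zeta^\circ,\xi^\circ)$.

**Definition 2.2 (Mis-specification Error).** Set

$$
\begin{aligned}
\varepsilon_1&=\sup_\theta\min_{w\in\mathcal W}\|w-w_{\mathcal L}\|_\Lambda^2,&\qquad
\varepsilon_2&=\sup_{\theta,\,w\in\mathcal W}\min_{Q\in\mathcal Q}\|Q-Q_w\|_\Lambda^2,\\
\varepsilon_{\mathcal W}&=\sup_\theta\|w^\circ-w_{\mathcal L}\|_\Lambda^2,&
\varepsilon_{\mathcal Q}&=\sup_\theta\|Q^\circ-Q_{\mathcal L}\|_\Lambda^2.
\end{aligned}
$$

**Proposition 2.3.** Under Assumptions A, B and F, let $E=\big(\lambda_w+(1+p)^2/\lambda_Q\big)\varepsilon_1+\lambda_Q\varepsilon_2$. Then $\varepsilon_{\mathcal W}\le E/\lambda_w$ and $\varepsilon_{\mathcal Q}\le2\varepsilon_2+2E/\lambda_Q$.

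### 2.3 The bias terms

Let

$$
X=\frac{C\lambda_Q(1+\lambda_wC)}{(1-\gamma)^2},\qquad Y=\frac{C\lambda_w}{1-\gamma}\Big(1+\frac{\lambda_Q}{1-\gamma}\Big),
$$

and define

$$
\begin{aligned}
\varepsilon_{reg}&=\frac G{1-\gamma}\Big(CY+\frac{\gamma X}{1-\gamma}+pXY\Big),\\
\varepsilon_{func}&=\frac G{1-\gamma}\Big((\sqrt C+pC_{\mathcal W})\sqrt{\varepsilon_{\mathcal Q}}+\gamma C_{\mathcal Q}\sqrt{\varepsilon_{\mathcal W}}+p\sqrt{\varepsilon_{\mathcal W}\varepsilon_{\mathcal Q}}\Big),\\
\varepsilon_{data}&=\frac1{1-\gamma}\Big(1+2\kappa_\zeta(1+\kappa_\xi)\sqrt{\mu_\zeta}+2\kappa_\xi\sqrt{\mu_\xi}\Big)\sqrt{\varepsilon'}.
\end{aligned}
$$

The first two are the formulas of [1] in shorter notation.

**Theorem 2.4 (Bias).** Under Assumptions A, B, C and F, for every $\theta$,

$$
\Big\|\frac{h(\theta,\omega^*(\theta))}{1-\gamma}-\nabla J(\theta)\Big\|\le(1+\gamma X)\varepsilon_{reg}+\varepsilon_{func}+\varepsilon_{data}.
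$$

Proposition 2.3 and Theorem 2.4 are proved in Appendix B. The factor $1+\gamma X$ will be absorbed by the $\sqrt3$ in (2).

## 3 Recursive Momentum with a Saddle-Point Oracle

We restate Algorithms 1 and 3 of [1]. A superscript $B$ or $N$ denotes an average over a mini-batch, and $\mathcal P$ is the projection onto $\Omega$. The symbol $\eta$ multiplies the $\zeta$-block by $\eta_\zeta>0$ and the $\xi$-block by $\eta_\xi>0$. The two blocks may use separate batches.

> **Algorithm 1: O-SRM.** Start from $\theta_0$ and $\omega_{-1}\in\Omega$.
>
> 1. Set $\omega_0=\mathrm{Oracle}(\theta_0,\omega_{-1})$. Draw $B_0$ and set $g_0=h^{B_0}(\theta_0,\omega_0)$.
> 2. For $t=0,\dots,T-1$, set $\theta_{t+1}=\theta_t+\eta_\theta g_t$ and $\omega_{t+1}=\mathrm{Oracle}(\theta_{t+1},\omega_t)$. Then draw a fresh batch $B$ and set
> $$g_{t+1}=(1-\alpha)\big(g_t-h^B(\theta_t,\omega_t)\big)+h^B(\theta_{t+1},\omega_{t+1}).$$
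> 3. Output $\theta_{out}$, uniform on $\theta_0,\dots,\theta_T$.

> **Algorithm 2: Oracle$(\theta,\omega_0)$ (SVREB).** All batches are fresh and have size $|N|$.
>
> 1. Set $m_1=F_\theta^{N_0}(\omega_0)$ and $\omega_1=\mathcal P(\omega_0-\eta m_1)$.
> 2. For $k=1,\dots,K-1$, set
> $$\begin{aligned}v_k&=m_k+F_\theta^{N_k}(\omega_k)-F_\theta^{N_k}(\omega_{k-1}),&\omega_{k+1/2}&=\mathcal P(\omega_k-\eta v_k),\\ v_k'&=m_k+F_\theta^{N'_k}(\omega_{k+1/2})-F_\theta^{N'_k}(\omega_{k-1}),&\omega_{k+1}&=\mathcal P(\omega_k-\eta v'_k),\end{aligned}$$
> and $m_{k+1}=F_\theta^{N_k}(\omega_k)$.
> 3. Output $\omega_K$.

### 3.1 Additional Assumptions for the Algorithms

**Assumption E (Variance).** At every point, the single-sample estimates of $\nabla_\theta\mathcal L^D$, $\nabla_\zeta\mathcal L^D$ and $\nabla_\xi\mathcal L^D$ are unbiased, each with variance at most $\sigma^2$. Batches consist of independent samples.

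**Assumption H (Block Lipschitz Constants).** For all $\theta,\omega,\omega'$,

$$
\|F_\theta(\omega)-F_\theta(\omega')\|^2\le\bar L_\zeta^2\|\zeta-\zeta'\|^2+\bar L_\xi^2\|\xi-\xi'\|^2.
$$

This follows by Jensen's inequality from the second half of Assumption H in [1]. We do not use the first half.

### 3.2 Algorithm Analysis

Let $\chi=\min\{\eta_\zeta\mu_\zeta,\eta_\xi\mu_\xi\}$, and let $\eta_{\max}$ and $\eta_{\min}$ be the larger and smaller of $\eta_\zeta,\eta_\xi$. For an accuracy $\bar\varepsilon>0$, the conditions on the oracle are

$$
\eta_i\le\frac1{50\max\{\bar L_i,\mu_i\}}\quad(i=\zeta,\xi),\qquad |N|\ge\frac{384L^2\sigma^2}{\chi\bar\varepsilon^2}\Big(\frac{\eta_\zeta}{\mu_\zeta}+\frac{\eta_\xi}{\mu_\xi}\Big).\tag{4}
$$

**Proposition 3.1 (Inner Loop).** Under Assumptions C, E, F, H and (4), Algorithm 2 satisfies

$$
\mathbb E\|\omega_K-\omega^*(\theta)\|^2\le\frac{3\eta_{\max}}{\eta_{\min}}(1-\chi)^{K-1}\|\omega_0-\omega^*(\theta)\|^2+\frac{\bar\varepsilon^2}{200L^2}.
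$$

The proof is in Appendix D. The coefficient on the right is at most $\rho^2$ once $K\ge K_0$, where

$$
\rho=\min\Big\{\frac12,\frac{\sqrt{L_J}}{10Ld},\frac{L_J}{15L\kappa}\Big\},\qquad K_0=1+\Big\lceil\frac1\chi\log\frac{3\eta_{\max}}{\eta_{\min}\rho^2}\Big\rceil.
$$

Neither constant depends on $\bar\varepsilon$. The remaining conditions are

$$
\alpha=0.9,\qquad |B_0|\ge\frac{8\sigma^2}{\bar\varepsilon^2},\qquad |B|\ge\frac{12\sigma^2}{\bar\varepsilon^2},\qquad \eta_\theta\le\frac1{2L_J},\qquad K\ge K_0.\tag{5}
$$

**Proposition 3.2 (Outer Loop).** Suppose Assumptions A, C, E, F, H and conditions (4), (5) hold. Let $f$ have an $L_J$-Lipschitz gradient and take values in $[0,\Delta]$, where $\Delta\ge1$. Suppose $\|h(\theta,\omega^*(\theta))-\nabla f(\theta)\|\le b$ for all $\theta$. If $\eta_\theta T\ge8\Delta/\bar\varepsilon^2$, then

$$
\mathbb E\|\nabla f(\theta_{out})\|\le\bar\varepsilon+1.02\,b.
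$$

The proof is in Appendix C.

**Theorem 3.3 (Main Theorem).** Suppose Assumptions A, B, C, E, F and H hold. Given $\varepsilon>0$, put $\bar\varepsilon=(1-\gamma)\varepsilon$. Run Algorithm 1 with Algorithm 2 as its oracle, subject to (4), (5) and $\eta_\theta T\ge8/\bar\varepsilon^2$. Then, with the bias terms of Section 2.3,

$$
\mathbb E\|\nabla J(\theta_{out})\|\le\varepsilon+\sqrt3\,(\varepsilon_{reg}+\varepsilon_{func}+\varepsilon_{data}).
$$

For fixed step sizes and the smallest admissible $T$, $K$ and batch sizes, the number of stochastic gradient evaluations is $O(\varepsilon^{-4})$.

*Proof.* If $\gamma X\ge1/\sqrt3$, then (3) gives $\|\nabla J\|\le G/(1-\gamma)^2\le\sqrt3\,\varepsilon_{reg}$ everywhere.

Otherwise, apply Proposition 3.2 to $f=(1-\gamma)J$ with $\Delta=1$. Lemma A.2 gives the smoothness of $f$, and Theorem 2.4 allows

$$
b=(1-\gamma)(1+1/\sqrt3)(\varepsilon_{reg}+\varepsilon_{func}+\varepsilon_{data}).
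$$

Divide by $1-\gamma$ and use $1.02(1+1/\sqrt3)<\sqrt3$. The cost is $O(|B_0|+T|B|+TK|N|)=O(K\varepsilon^{-4})$, and $K=K_0$ is admissible. ∎

**Remark 3.4 (The hyper-parameters of [1] are covered).** Evaluate the choices of [1, Theorem 4.3] at accuracy $\bar\varepsilon$. Its $\alpha$, step sizes and batch sizes satisfy (4) and (5) directly. Its $K=c_{oracle}\log(1/\beta)$ is at least $K_0$ when the unspecified constant $c_{oracle}$ is at least $K_0$, because $\beta\le0.0045$. It remains to check $\eta_\theta T$. The choices there have the form

$$
\eta_\theta=\min\Big\{\frac1{2L_J},\frac1{\sqrt{a+S^2}}\Big\},\qquad T\ge\max\Big\{96,\frac{16L_J}{\bar\varepsilon^2},\frac{16S}{(1-\gamma)\bar\varepsilon^2}\Big\}.
$$

In the notation of [1], $S^2=120(2C_{\zeta,\mu}C_{w,Q}+H^2C_{\mathcal Q}^2C_{\mathcal W}^2)$ and $0\le a\le6C_{\zeta,\mu}L^2\beta/(1-\beta)\le7(1-\gamma)^2\bar\varepsilon^4$. Hence

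$$
\frac1{\eta_\theta T}\le\max\Big\{\frac{2L_J}T,\ \Big(\frac{\sqrt7}{96}+\frac1{16}\Big)(1-\gamma)\bar\varepsilon^2\Big\}\le\frac{\bar\varepsilon^2}8.\tag{6}
$$

That choice of $K$ costs a factor $\log(1/\varepsilon)$, which [1] suppresses and $K=K_0$ avoids.

**Remark 3.5 (The printed conclusion).** Suppose that on some instance the printed bias estimate [1, Theorem 2.7] holds. That is, $\|h(\theta,\omega^*(\theta))-\nabla J(\theta)\|\le b$, where $b$ is the sum of the printed bias terms. Take $f=J$, $\Delta=1/(1-\gamma)$ and $\bar\varepsilon=\varepsilon$ in Proposition 3.2. With $T\ge16L_J/((1-\gamma)\varepsilon^2)$, as required in [1, Eq. (23)], the first inequality of (6) gives $\eta_\theta T\ge8\Delta/\varepsilon^2$. The printed conclusion follows, with $1.02$ in place of $\sqrt3$.

## 4 Conclusion

Under the assumptions of [1], O-SRM can be analyzed as biased gradient ascent with a warm-started, contracting inner solver. Its $O(\varepsilon^{-4})$ rate does not rely on variance reduction in either loop. We do not claim that the corrected bias constants are optimal.

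## A Useful Lemmas

Adding the first-order inequalities for strong concavity and convexity shows that $F_\theta$ is strongly monotone. Together with first-order optimality, this gives, for all $\omega,\omega'\in\Omega$,

$$
\begin{gathered}
\langle F_\theta(\omega)-F_\theta(\omega'),\omega-\omega'\rangle\ge\mu_\zeta\|\zeta-\zeta'\|^2+\mu_\xi\|\xi-\xi'\|^2,\\
\langle F_\theta(\omega^*(\theta)),\omega-\omega^*(\theta)\rangle\ge0.
\end{gathered}\tag{7}
$$

**Lemma A.1.** The map $\omega^*$ is $\kappa$-Lipschitz. For fixed $\theta$, the map $\phi(\zeta)=\arg\min_{\xi\in\Xi}\mathcal L^D(\theta,\zeta,\xi)$ is $\kappa_\xi$-Lipschitz.

*Proof.* For $\omega=\omega^*(\theta)$ and $\omega'=\omega^*(\theta')$, (7) gives

$$
\min\{\mu_\zeta,\mu_\xi\}\|\omega-\omega'\|^2\le\langle F_{\theta'}(\omega')-F_\theta(\omega'),\omega-\omega'\rangle\le L\|\theta-\theta'\|\,\|\omega-\omega'\|.
$$

The same argument applies to the operator $\nabla_\xi\mathcal L^D$ on $\Xi$, with $\zeta$ as the parameter. ∎

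**Lemma A.2.** The gradient $\nabla J$ is $L_J$-Lipschitz.

*Proof.* The probability $q$ of a history $(s_0,a_0,\dots,s_t,a_t)$ satisfies $\nabla^2q=q(\nabla^2\log q+\nabla\log q\,\nabla\log q^\top)$. Summing over histories gives

$$
\|\nabla^2J\|_{op}\le\sum_{t\ge0}\gamma^t\big((t+1)H+(t+1)^2G^2\big)=L_J.\qquad∎
$$

## B The Analysis of the Bias

Fix $\pi=\pi_\theta$. In this appendix, norms of functions, inner products and adjoints are those of $L^2(d^\mu)$. Let $P$ be the state-action transition operator of $\pi$, and let $r$ be the mean reward. Put $A=I-\gamma P$ and $u(s,a)=(1-\gamma)\nu_0(s)\pi(a|s)/d^\mu(s,a)$. Then $AQ^\pi=r$, $A^*w^\pi=u$, and

$$
\mathcal L=\langle u,Q\rangle+\langle w,r-AQ\rangle+\tfrac{\lambda_Q}2\|Q\|^2-\tfrac{\lambda_w}2\|w\|^2.
$$

By Jensen's inequality, a Markov operator that sends $d^\mu$ to a measure at most $c\,d^\mu$ has norm at most $\sqrt c$. Now $(1-\gamma)A^{-1}$ sends $d^\mu$ to $d^\pi_{d^\mu}$, and $(1-\gamma)\gamma\,d^\mu P\le d^\pi_{d^\mu}$. Also $0\le u\le w^\pi\le C$ and $\mathbb E_{d^\mu}w^\pi=1$. Assumption B therefore gives

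$$
\|A^{-1}\|\le M:=\frac{\sqrt C}{1-\gamma},\qquad \gamma\|P\|\le p,\qquad \|u\|\le\|w^\pi\|\le\sqrt C.\tag{8}
$$

The partial gradient $\Gamma(w,Q):=\nabla_\theta\mathcal L$ equals $\langle u,Q\psi\rangle+\gamma\langle w,P(Q\psi)\rangle$. Expanding it and applying Cauchy–Schwarz gives the perturbation inequality

$$
\|\Gamma(w+x,Q+y)-\Gamma(w,Q)\|\le G\Big(\|u+\gamma P^*w\|\,\|y\|+\gamma\|Q\|_\infty\|x\|+p\|x\|\,\|y\|\Big).\tag{9}
$$

**Proof of Theorem 2.4.** Since $u+\gamma P^*w^\pi=w^\pi$, equation (3) says that $\Gamma(w^\pi,Q^\pi)=(1-\gamma)\nabla J$. We move from this point to the empirical saddle point in three steps.

*Regularization.* The unconstrained saddle point solves $r-AQ_{\mathcal L}=\lambda_ww_{\mathcal L}$ and $A^*w_{\mathcal L}-u=\lambda_QQ_{\mathcal L}$. For $x=w_{\mathcal L}-w^\pi$ and $y=Q_{\mathcal L}-Q^\pi$, elimination gives

$$
(AA^*+\lambda_w\lambda_Q)x=\lambda_Q(r-\lambda_ww^\pi),\qquad (A^*A+\lambda_w\lambda_Q)y=-\lambda_w(A^*w^\pi+\lambda_QQ^\pi).
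$$

The singular values of $A$ are at least $1/M$. So both operators on the left have inverses of norm at most $M^2$, and $\|(A^*A+\lambda_w\lambda_Q)^{-1}A^*\|\le M$. It follows that $\|x\|\le X$ and

$$
\|y\|\le\frac{C\lambda_w}{1-\gamma}\Big(1+\frac{\lambda_Q}{(1-\gamma)^2}\Big)\le(1+\gamma X)Y.
$$

The last step uses $\frac{\lambda_Q}{(1-\gamma)^2}=\frac{\lambda_Q}{1-\gamma}+\frac{\gamma\lambda_Q}{(1-\gamma)^2}\le\frac{\lambda_Q}{1-\gamma}+\gamma X$. Inequality (9) at $(w^\pi,Q^\pi)$ now gives

$$
\|\Gamma(w_{\mathcal L},Q_{\mathcal L})-(1-\gamma)\nabla J\|\le(1-\gamma)(1+\gamma X)\varepsilon_{reg}.
$$

*Mis-specification.* By (8), $\|u+\gamma P^*w^\circ\|\le\sqrt C+pC_{\mathcal W}$. Inequality (9) at $(w^\circ,Q^\circ)$ gives

$$
\|\Gamma(w^\circ,Q^\circ)-\Gamma(w_{\mathcal L},Q_{\mathcal L})\|\le(1-\gamma)\varepsilon_{func}.
$$

*Finite data.* Write $\omega^*(\theta)=(\zeta^*,\phi(\zeta^*))$. The function $\min_\xi\mathcal L^D$ is $\mu_\zeta$-strongly concave in $\zeta$ and lies within $\varepsilon'$ of $\min_\xi\mathcal L$. So $\zeta^\circ$ maximizes it up to $2\varepsilon'$. Likewise, $\xi^\circ$ minimizes $\mathcal L^D(\theta,\zeta^\circ,\cdot)$ up to $2\varepsilon'$. Hence

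$$
\|\zeta^\circ-\zeta^*\|\le2\sqrt{\varepsilon'/\mu_\zeta},\qquad \|\xi^\circ-\phi(\zeta^\circ)\|\le2\sqrt{\varepsilon'/\mu_\xi}.
$$

By Definition 2.1, Assumption A and Lemma A.1,

$$
\|h(\theta,\omega^*(\theta))-\Gamma(w^\circ,Q^\circ)\|\le\sqrt{\varepsilon'}+L(1+\kappa_\xi)\|\zeta^\circ-\zeta^*\|+L\|\xi^\circ-\phi(\zeta^\circ)\|\le(1-\gamma)\varepsilon_{data}.
$$

Adding the three bounds proves the theorem. ∎

**Proof of Proposition 2.3.** We have $Q_w-Q_{\mathcal L}=A^*(w-w_{\mathcal L})/\lambda_Q$. Completing the square around the unconstrained saddle point gives

$$
2\big(\mathcal L(w,Q)-\mathcal L(w_{\mathcal L},Q_{\mathcal L})\big)=\lambda_Q\|Q-Q_w\|^2-q(w),
$$

where $q(w)=\lambda_w\|w-w_{\mathcal L}\|^2+\lambda_Q\|Q_w-Q_{\mathcal L}\|^2$. For $w\in\mathcal W$, the minimum over $\mathcal Q$ of the first term lies in $[0,\lambda_Q\varepsilon_2]$. The optimality of $w^\circ$ and $\|A\|\le1+p$ therefore give

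$$
q(w^\circ)\le\lambda_Q\varepsilon_2+\min_{\mathcal W}q\le E.
$$

Both claims follow, the second because $\|Q^\circ-Q_{w^\circ}\|^2\le\varepsilon_2$. ∎

## C Details for Algorithm 1

**Proof of Proposition 3.2.** For a random vector $U$, write $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$. For a random sequence we use the norm

$$
[U]=\Big(\frac1{T+1}\sum_{t=0}^T\mathbb E\|U_t\|^2\Big)^{1/2}.
$$

Let $e_t=g_t-h(\theta_t,\omega_t)$ and $\delta_t=\omega_t-\omega^*(\theta_t)$, and write $\nabla f$ for the sequence $\nabla f(\theta_t)$. Assumption A gives

$$
[g-\nabla f]\le[e]+\sqrt2L[\delta]+b.\tag{10}
$$

*Momentum error.* The update rule reads

$$
e_{t+1}=0.1\,e_t+(h^B-h)(\theta_{t+1},\omega_{t+1})-0.1\,(h^B-h)(\theta_t,\omega_t).
$$

Both points are determined before $B$ is drawn, so

$$
\|e_{t+1}\|_{L^2}\le0.1\|e_t\|_{L^2}+1.1\,\bar\varepsilon/\sqrt{12}.
$$

Since $\|e_0\|_{L^2}\le\bar\varepsilon/\sqrt8$ and $1.1/\sqrt{12}<0.9/\sqrt8$, induction gives $[e]\le\bar\varepsilon/\sqrt8$. In particular $[g]$ is finite, because $\|h\|\le GC_{\mathcal Q}(1+C_{\mathcal W})$.

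*Tracking error.* The first oracle call starts within $\sqrt2d$ of its target. By Lemma A.1, call $t\ge1$ starts within $\|\delta_{t-1}\|+\kappa\eta_\theta\|g_{t-1}\|$ of its target. Applying Proposition 3.1 conditionally to each call, and then the triangle inequality for $[\cdot]$, we get

$$
[\delta]\le\rho\Big(\frac{\sqrt2d}{\sqrt T}+[\delta]+\kappa\eta_\theta[g]\Big)+\frac{\bar\varepsilon}{10\sqrt2L}.
$$

We have $\rho\le1/2$, $\eta_\theta\le1/(2L_J)$ and $T\ge16L_J/\bar\varepsilon^2$. Solving for $[\delta]$ and using the definition of $\rho$ gives

$$
\sqrt2L[\delta]\le\frac{\rho Ld}{\sqrt{L_J}}\bar\varepsilon+\frac{\sqrt2\rho L\kappa}{L_J}[g]+\frac{\bar\varepsilon}5\le0.3\,\bar\varepsilon+0.1[g].
$$

Substitute both estimates in (10). By Young's inequality,

$$
[g-\nabla f]^2\le\big(b+\tfrac23\bar\varepsilon+0.1[g]\big)^2\le\tfrac{50}{49}\big(b+\tfrac23\bar\varepsilon\big)^2+\tfrac12[g]^2.\tag{11}
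$$

*Ascent.* Smoothness and $\eta_\theta\le1/(2L_J)$ give

$$
f(\theta_t+\eta_\theta g_t)-f(\theta_t)\ge\frac{\eta_\theta}2\Big(\|\nabla f(\theta_t)\|^2+\tfrac12\|g_t\|^2-\|g_t-\nabla f(\theta_t)\|^2\Big).
$$

Sum over $t=0,\dots,T$. The left side telescopes to at most $\Delta$. After taking expectations and using (11), the terms in $[g]$ cancel:

$$
[\nabla f]^2\le\frac{2\Delta}{\eta_\theta T}+\tfrac{50}{49}\big(b+\tfrac23\bar\varepsilon\big)^2\le\frac{\bar\varepsilon^2}4+\tfrac{50}{49}\big(b+\tfrac23\bar\varepsilon\big)^2\le(\bar\varepsilon+1.02\,b)^2.
$$

Finally, $\mathbb E\|\nabla f(\theta_{out})\|\le[\nabla f]$ by Jensen's inequality. ∎

## D Details for the Saddle-Point Oracle

**Proof of Proposition 3.1.** We may assume that $Z$ and $\Xi$ have nonempty interiors, because the projections ignore gradient components normal to their affine hulls.

*Rescaling.* Use the coordinates $z=(\zeta/\sqrt{\eta_\zeta},\,\xi/\sqrt{\eta_\xi})$ and the operator $F=\eta^{1/2}F_\theta$, and let $z^*$ be the saddle point. The algorithm now has unit step size, and $\mathcal P$ is still a Euclidean projection because $\Omega$ is a product. By (7), $F$ is $\chi$-strongly monotone, with $\chi\le1/50$. Each batch estimate of $F$ has a conditionally centered error with second moment at most

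$$
\tau^2:=2\eta_{\max}\sigma^2/|N|.
$$

We claim that $F$ is $\ell$-Lipschitz with $\ell=1/25$. By Assumption H, $\nabla_\xi\mathcal L^D$ is $\bar L_\zeta$-Lipschitz in $\zeta$. Integrating from $\xi'$ to $\xi$ shows that $\mathcal L^D(\theta,\cdot,\xi)-\mathcal L^D(\theta,\cdot,\xi')$ is $\bar L_\zeta\|\xi-\xi'\|$-Lipschitz. So $\nabla_\zeta\mathcal L^D$ is Lipschitz in $\xi$ with constant $\min\{\bar L_\zeta,\bar L_\xi\}\le(\bar L_\zeta\bar L_\xi)^{1/2}$, and the same holds with the blocks exchanged. By (4), each block of $F$ is then $\frac1{50}$-Lipschitz in each block of $z$. This proves the claim.

*The reused batch.* Fix $k\ge1$, and put $y=z_{k+1/2}$ and $n=m_k-F(z_{k-1})$. Let $\bar y$ be the value that $y$ would take if every step after $z_{k-1}$ used the exact operator $F$. Then $\bar y$ is a function of $z_{k-1}$, while $\mathbb E[n\mid z_{k-1}]=0$.

Each search direction contains at most three estimation errors, and $\mathcal P$ is nonexpansive. So, in $L^2$, the point $z_k$ is within $3(1+\ell)\tau$ of its exact counterpart, and

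$$
\|y-\bar y\|_{L^2}\le3(1+\ell)^2\tau+3\tau\le7\tau.
$$

The batch $N_k'$ is drawn after $y$ is determined. Therefore

$$
\mathbb E\langle v_k'-F(y),y-z^*\rangle=\mathbb E\langle n,y-z^*\rangle=\mathbb E\langle n,y-\bar y\rangle\ge-7\tau^2.\tag{12}
$$

*Contraction.* For $z^+=\mathcal P(z-v)$ and any feasible $x$, the optimality condition of the projection is

$$
\|z^+-x\|^2\le\|z-x\|^2-2\langle v,z^+-x\rangle-\|z^+-z\|^2.
$$

Apply it with $(z^+,x)=(z_{k+1},z^*)$ and with $(z^+,x)=(y,z_{k+1})$. Adding the two and using Young's inequality gives the extragradient inequality

$$
\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-2\langle v'_k,y-z^*\rangle-\|y-z_k\|^2+\|v_k-v_k'\|^2.
$$

Write $V_k=\mathbb E\|z_k-z^*\|^2$ and $W=\mathbb E\|y-z_k\|^2$. By (7),

$$
2\,\mathbb E\langle F(y),y-z^*\rangle\ge2\chi\,\mathbb E\|y-z^*\|^2\ge\chi V_k-2\chi W.
$$

The term $m_k$ cancels in $v_k-v'_k$, leaving four estimation errors, so $\mathbb E\|v_k-v_k'\|^2\le2\ell^2W+32\tau^2$. Together with (12), these bounds give

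$$
V_{k+1}\le(1-\chi)V_k-(1-2\chi-2\ell^2)W+46\tau^2\le(1-\chi)V_k+46\tau^2.
$$

For the first step, $z^*=\mathcal P(z^*-F(z^*))$ gives $V_1\le((1+\ell)\sqrt{V_0}+\tau)^2\le3V_0+2\tau^2$. By induction,

$$
V_K\le3(1-\chi)^{K-1}V_0+46\tau^2/\chi.
$$

Returning to the original coordinates gives the stated coefficient and the additive term $92\eta_{\max}^2\sigma^2/(\chi|N|)$. By (4), $\eta_{\max}^2\le\frac1{50}(\eta_\zeta/\mu_\zeta+\eta_\xi/\mu_\xi)$, so this term is at most

$$
\frac{92}{50\cdot384}\cdot\frac{\bar\varepsilon^2}{L^2}\le\frac{\bar\varepsilon^2}{200L^2}.\qquad∎
$$

## E Why the Printed Constants Need Correction

In this appendix, "the printed bound" means (2) with the bias terms and hyper-parameters exactly as in [1].

Take one state and two actions $\pm$, a uniform behavior policy, and $\lambda_w=\lambda_Q=\lambda$. Action $+$ has a Bernoulli$(1/2)$ reward and action $-$ has reward $0$. For $0<\delta\le1/2$ and $c>0$, let

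$$
\pi_\theta(\pm)=\frac{1\pm\delta\sin c\theta}2,\qquad\text{so that}\qquad J'(\theta)=\frac{\delta c\cos c\theta}{4(1-\gamma)}.
$$

We may take $G=2\delta c$ and $C=2$. The dataset contains both actions equally often, and we call it *exact* if its mean rewards are the true ones.

Let $Q_\xi=c\xi$ be tabular, and let $w_\zeta=c\zeta$ be either tabular or constant across actions. Choose $Z$ to be a box containing the $\zeta$-part of every empirical and population saddle point over unconstrained parameters. Choose $\Xi$ to be a box large enough that $Q_w\in\mathcal Q$ for all $\theta$ and all $w\in\mathcal W$. Then $\varepsilon_2=0$, and $\varepsilon_1=0$ when $w$ is tabular.

All assumptions of [1] hold. In particular, both halves of its Assumption H hold for large $\bar L_\zeta=\bar L_\xi$, because the sample operators are affine with bounded coefficients and their mean is strongly monotone.

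It suffices to violate the printed bound strictly with exact gradients. Indeed, $\sigma$ is only an upper bound, and increasing it enlarges the batches without changing $T$, $K$ or the step sizes. The iterates then converge in probability to the exact ones, and $J'$ is bounded and continuous.

**Example (i): normalization.** Take exact data, tabular $w$, $\delta=1/2$, $1-\gamma=10^{-4}$ and $\varepsilon=625c$. Then $\varepsilon_{func}=\varepsilon_{data}=0$. For small $\lambda$, we have $\sqrt3\,\varepsilon_{reg}\le c$ and, by Theorem 2.4, $|h(\theta,\omega^*(\theta))|\le c/4$.

Now let the upper bound $L$ tend to infinity. The printed choices give $K\to\infty$ and $S\to\infty$, so

$$
\limsup\eta_\theta T\le\frac{16}{(1-\gamma)\varepsilon^2}<\frac1{c^2}.
$$

For large $L$ we thus have $|g_t|\le c$ and, starting from $\theta_0=0$, $|c\theta_t|\le1$ for all $t\le T$. Hence $J'(\theta_t)\ge1250c\cos1>675c$, whereas the printed bound is at most $626c$.

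**Example (ii): mis-specification.** Take $\gamma=0$, exact data, constant $w$, $c=1$ and $\delta=\lambda$. Here $u=1\pm\lambda\sin\theta$ and $w_{\mathcal L}=(u+\lambda r)/(1+\lambda^2)$, so $\varepsilon_1=O(\lambda^2)$. The printed value of $\varepsilon_{\mathcal Q}$ is $8\varepsilon_1$, and $G=2\lambda$. The printed bound with $\varepsilon=\lambda^2$ is therefore $O(\lambda^2)$.

At $\theta=0$, the saddle-point value function $(w-1)/\lambda$ is constant across actions, so $h(0,\omega^*(0))=0$. The algorithm started at $(0,\omega^*(0))$ never moves. But $J'(0)=\lambda/4$, which exceeds the printed bound for small $\lambda$.

**Example (iii): finite data.** Take $\gamma=0$, tabular $w$, $\delta=1/2$, $\lambda=1/200$, and a dataset whose rewards are all $0$. By symmetry $h(0,\omega^*(0))=0$, so again the algorithm started there never moves. We have $J'(0)=c/8$, $\varepsilon_{func}=0$ and $\sqrt3\,\varepsilon_{reg}<c/16$.

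Increase $c$ while keeping $\mathcal W$ and $\mathcal Q$ fixed. The constants $L,\mu_\zeta,\mu_\xi$ all scale as $c^2$. The error $\varepsilon'$ is unchanged, because $\nabla_\theta\mathcal L=\nabla_\theta\mathcal L^D$. The printed $\varepsilon_{data}$ depends only on $\kappa_\zeta,\kappa_\xi$ and $\varepsilon'$, so it stays constant. With $\varepsilon=1$, the printed bound gives $c/8\le c/16+O(1)$, which fails for large $c$.
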